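# THE PRICE OF A SINGLE POLYNOMIAL: HOW ROUNDS DEFEAT LOW-DEGREE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a low-degree lower bound for estimation rule out simple iterative algorithms? We show that it does not, even for rank-one tensor PCA with an IID prior and Gaussian noise. For a power-law prior in dimension $N$, thresholded power iteration recovers the spike exactly in linear time. Every polynomial of degree $N^{c/\log\log N}$ has vanishing correlation with it. For a permutation-invariant tensor staircase, polynomials fail up to degree $N/\mathrm{polylog}\,N$, and they misplace the algorithmic threshold by a factor of at least $N^{1/4-o(1)}$.

Both results follow from a comparison valid for every prior: low-degree estimation under noise is dominated by low-degree estimation under erasures. In Gaussian parity models, this bounds the low-degree correlation on both sides by the probability that a random hypergraph contains a short derivation of the target. Rounds pay for the height of that derivation, and polynomials pay for its size. For IID samples with bounded likelihood ratios, we also simulate every low-degree estimator by one batch of statistical queries. The near-equivalence of statistical queries and low-degree polynomials, known for testing, therefore fails for estimation.

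## 1 INTRODUCTION

Much of the evidence for computational hardness in statistics comes from two restricted models: statistical queries (SQ) and low-degree polynomials. For testing against a simple null, they are nearly equivalent under mild conditions (Brennan et al., 2021). For estimation, the standard evidence is a lower bound on the mean squared error of polynomials (Schramm & Wein, 2022). Failure at polylogarithmic degree is commonly read as failure of efficient noise-tolerant algorithms, including power iteration and message passing.

Anonymous (2027) shows that the SQ cost of recovering a hierarchy depends sharply on the number of query batches. This raises a question for the other model. How many rounds is one polynomial worth?

Two recursions give the answer. Let $\mathcal C$ be a family of observed interactions among latent variables. Suppose $U\in\mathcal C$ reveals $i\in U$ once its other members are known. The number of rounds needed to reach $i$ is

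$$r(i)=1+\min_{U\ni i}\ \max_{j\in U\setminus\{i\}} r(j).\tag{1}$$

This is the width-one carrier closure of Anonymous (2027). We prove that, in the corresponding Gaussian model, the degree needed to reach $i$ is

$$s(i)=1+\min_{U\ni i}\ \sum_{j\in U\setminus\{i\}} s(j).\tag{2}$$

An iterative algorithm stores what it has learned, while a polynomial pays again at every use. If each step uses two earlier variables, degree $D$ is worth about $\log_2 D$ rounds.

The difficulty is to show that no other polynomial does better. The first levels of the hierarchy are easy to detect, so comparison with pure noise is uninformative. Revealing those levels only makes the next ones easy. We instead replace noise by erasures without changing the degree.

### 1.1 Results and contributions

**Theorem 1.1 (Rounds beat low degree, informal).**

(i) *For every prior, degree-$D$ estimation from $Y_e=X_e+\mathcal N(0,1)$ with $|X_e|\le\lambda_e$ is no easier than degree-$D$ estimation after each $X_e$ is revealed exactly with probability $1-e^{-\lambda_e^2}$. For parity models, this is tight up to a factor $O(D)$ in $\lambda_e^2$.*

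(ii) *In rank-one tensor PCA with an explicit IID prior, thresholded power iteration achieves exact recovery. Polynomials of degree $N^{c/\log\log N}$ do asymptotically no better than the zero estimator.*

(iii) *In a tensor staircase, the same algorithm succeeds at signal strength $N^{-1}\mathrm{polylog}\,N$, where degree $N/\mathrm{polylog}\,N$ fails. Degree $N^{\delta}$ still fails at signal strength $N^{-3/4-\delta}$.*

(iv) *Under bounded likelihood ratios, every estimator of samplewise degree $k$ on $M$ samples is simulated by one SQ batch of cost $M^{O(k)}$.*

The models in (ii) and (iii) have Gaussian noise and full permutation symmetry. Their algorithm uses neither elimination nor lattice reduction. To our knowledge, they are the first failures of low-degree estimation in this setting, for which the method was developed.

## 2 POLYNOMIALS, DERIVATIONS, AND HIDDEN LEVELS

### 2.1 The low-degree interface

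A signal $X=(X_e)_{e\in E}$ and a scalar target $x$ have an arbitrary joint law, with $E$ finite and $0<\mathbb Ex^2<\infty$. Given $(X,x)$, the observations $Y_e\sim P_{e,X_e}$ are independent.

A function has *degree at most $D$* if it is a finite sum of square-integrable functions that each read at most $D$ observations. In Gaussian models with bounded signals, this class contains every polynomial of total degree at most $D$. Define

$$\mathrm{Corr}_D^2=\sup_{\deg f\le D}\frac{\mathbb E[xf(Y)]^2}{\mathbb Ex^2\;\mathbb Ef(Y)^2}.$$

The least mean squared error at degree $D$ is $(1-\mathrm{Corr}_D^2)\,\mathbb Ex^2$.

Let $A$ be side information, and let $\mathrm{Corr}_D(A)$ be the correlation in the model conditioned on $A$. Cauchy–Schwarz gives

$$\mathrm{Corr}_D^2\le \mathbb E\big[x^2\,\mathrm{Corr}_D^2(A)\big]\big/\mathbb Ex^2.\tag{3}$$

### 2.2 Gaussian parity models

Let $v$ be uniform on $\{\pm1\}^N$, and write $\chi_U=\prod_{i\in U}v_i$. A *Gaussian parity model* observes

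$$Y_e=\lambda_e\chi_{U_e}+Z_e,\qquad e\in E,\tag{4}$$

with independent standard Gaussians $Z_e$. Its target is $x=\chi_U$. The sets and the strengths $\lambda_e\ge0$ are arbitrary and known.

**Definition 2.1 (Derivation).** A *derivation* is a set $\alpha\subseteq E$ with $\prod_{e\in\alpha}\chi_{U_e}=\chi_U$ identically. Let $S\subseteq E$ contain each $e$ independently with probability $\min\{1,p_e\}$. Write $\pi_D(p)$ for the probability that $S$ contains a derivation of size at most $D$.

### 2.3 A rank-one power-law spike

Put $B=\lceil\log N\rceil$, $T=\lfloor\frac13\log_BN\rfloor-1$, and $a_t=B^{1-t}$. Draw $x_1,\dots,x_N$ IID as follows. For $0\le t\le T$, coordinate $i$ has *level* $t$ with probability $B^{3t+1}/N$. In that case $x_i=a_tv_i$, with $v_i$ a fair sign. With the remaining probability, $x_i=0$. Observe

$$Y_{ijk}=x_ix_jx_k+Z_{ijk},\qquad i\le j\le k.\tag{5}$$

This is tensor PCA (Richard & Montanari, 2014) with a discretized Pareto prior of tail exponent three.

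### 2.4 A tensor staircase

Put $T=\lceil\log^2N\rceil$. Draw IID pairs $(\ell_i,v_i)$ uniformly from $\{0,\dots,T\}\times\{\pm1\}$. A triple of distinct coordinates has *type* $t\ge1$ if its levels are $t-1,t-1,t$ in some order. Observe $Y=X+Z$, where

$$X_{ijk}=\lambda\,v_iv_jv_k\,\mathbf 1\{\text{the triple has a type}\},\qquad X_{iii}=6\sqrt{\log N}\;v_i\,\mathbf 1\{\ell_i=0\}.\tag{6}$$

There is one observation for each unordered triple and each diagonal entry. In both (5) and (6), the levels are hidden.

## 3 MAIN RESULTS

### 3.1 Arbitrary priors: noise becomes erasure

**Theorem 3.1 (Degree-preserving erasure domination).** *Suppose there are laws $Q_e$ with $\chi^2(Q_e\|P_{e,\xi})\le\kappa_e$ for every value $\xi$ of $X_e$. Let $S$ contain each $e$ independently with probability $p_e=\kappa_e/(1+\kappa_e)$. Let $\mathrm{Corr}_{D,S}$ be the degree-$D$ correlation when the observation is $(X_e)_{e\in S}$. Then*

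$$\mathrm{Corr}_D^2\le\mathbb E_S\,\mathrm{Corr}_{D,S}^2.\tag{7}$$

*For standard Gaussian noise and $|X_e|\le\lambda_e$, one may take $p_e=1-e^{-\lambda_e^2}$.*

**Theorem 3.2 (Derivation law).** *In every Gaussian parity model, for every $D\ge1$ and $\eta>0$,*

$$\frac{\pi_D(\eta\lambda^2/D)}{\pi_D(\eta\lambda^2/D)+e^\eta-1}\;\le\;\mathrm{Corr}_D^2\;\le\;\pi_D(\lambda^2).\tag{8}$$

*A multilinear polynomial achieves the lower bound.*

The upper bound holds at all degrees and loses no constant in the signal strength. For example, take the Rademacher spiked matrix with $\lambda_e^2=c/N$ and target $v_1v_2$. The bound is at most the probability that vertices $1$ and $2$ are connected in $G(N,c/N)$. It therefore vanishes throughout $c<1$, which is the sharp range.

We next make (1) and (2) precise. Fix $\mathcal C\subseteq2^{[P]}$. An *$i$-tree* consists of a set $U\in\mathcal C$ containing $i$, with a $j$-tree attached for each $j\in U\setminus\{i\}$. Let $r(i)$ and $s(i)$ be the least height and least size of a finite $i$-tree, both counted in sets.

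Draw independent uniform $v^1,\dots,v^P\in\{\pm1\}^n$. For each $U\in\mathcal C$, observe

$$Y_U=\sqrt{\Lambda/n^{|U|-1}}\;\bigotimes_{j\in U}v^j+Z_U.$$

**Corollary 3.3 (Height for rounds, size for degree).** *Let $36\log n\le\Lambda\le n^{o(1)}$. If $r(i)<\infty$, then $r(i)$ rounds of tensor contraction and rounding recover $v^i$ with probability $1-o(1)$. For fixed $D$ and target $v^i_1$,*

$$\mathrm{Corr}_D^2\longrightarrow\mathbf 1\{D\ge s(i)\}.$$

### 3.2 Rank one: power iteration beats low degree

**Theorem 3.4 (Rank-one separation).** *There is an absolute constant $c>0$ such that, in model (5):*

- *Algorithm 4.1 recovers $(x_1,\dots,x_N)$ exactly with probability $1-o(1)$, using $O(N^3)$ arithmetic operations.*
- *For the target $x_1$ and every $D\le N^{c/\log\log N}$, we have $\mathrm{Corr}_D^2=O(1/\log N)$.*

*The second statement holds even if the estimator's coefficients depend arbitrarily on all the magnitudes $|x_i|$.*

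The running time is linear in the input size. The last clause shows that polynomials do not fail merely because a few unidentified coordinates are large. They are told every magnitude and still cannot determine the signs.

### 3.3 Growing depth: a polynomial error in the threshold

**Theorem 3.5 (Staircase separation).** *In model (6), set $\lambda_0=24(T+1)\sqrt{\log N}/N$.*

- *If $\lambda\ge\lambda_0$, Algorithm 4.1 recovers every $(\ell_i,v_i)$ with probability $1-o(1)$, using $O(N^3)$ arithmetic operations.*
- *For either target $v_1$ or $X_{123}$, every $\beta\in(0,1/2)$, and every $1\le D\le N/2$,*

$$\mathrm{Corr}_D^2\le310\,\lambda^2N^{3/2+\beta}D^{1/2-\beta}+\frac{2+\beta^{-1}\log D}{T}.\tag{9}$$

At $\lambda=\lambda_0$, the choice $\beta=1/4$ gives $\mathrm{Corr}_D^2\to0$ for all $D\le N/\log^{24}N$. The usual translation from degree to running time would predict time $\exp(N^{1-o(1)})$ for this linear-time problem.

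At $\lambda=N^{-3/4-\delta}$ with fixed $\delta\in(0,1/4)$, the choice $\beta=\delta$ gives $\mathrm{Corr}_D^2\to0$ for $D\le N^\delta$. At that signal strength, the algorithm would tolerate noise larger by a factor $N^{1/4-\delta-o(1)}$ on all off-diagonal entries.

### 3.4 One polynomial, one batch

We use the full-SQ convention of Anonymous (2027). Given a reference law $Q$, the oracle returns the expectation of $\phi$ within $\tau\|\phi\|_{L_2(Q)}$. The cost of $q$ queries is $q/\tau^2$.

**Corollary 3.6 (SQ and low degree differ for estimation).** *Take $X$ from (6) with $\lambda\ge\lambda_0$. Observe $M$ independent samples from $\mathcal N(X/\sqrt M,I)$, and let $Q=\mathcal N(0,I)$. With probability $1-o(1)$, $T+1$ batches of at most $N$ queries at tolerance $M^{-1/2}$ recover $X$. Every polynomial of total degree $D$ in the $M$ samples obeys (9).*

*Proof.* The statistics of Algorithm 4.1 are linear forms of norm one. By Section 4, their expectations on one sample are zero or have magnitude at least $6\sqrt{\log N/M}$. Thresholding the answers therefore succeeds.

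The sum of the samples divided by $\sqrt M$ has the law of $Y$. The residuals about the sample mean are independent of this sum and of all hidden variables. Averaging a polynomial over the residuals preserves its inner product with the target. It increases neither its degree nor its second moment. □

The next theorem applies to general sampling models. Each sample counts as one observation, so degree $k$ allows arbitrary functions of any $k$ samples.

**Theorem 3.7 (One-batch simulation).** *Let $\theta$ have any prior, and draw $M$ IID samples from $P_\theta$. Suppose $L_\theta=dP_\theta/dQ$ satisfies $L_\theta\ge1/K$ and $\|L_\theta\|_{L_2(Q)}^2\le K$. For $k\ge1$ and $\varepsilon\in(0,1)$, there is a fixed batch of queries with*

$$q/\tau^2\le(2MK/\varepsilon)^{O(k)}$$

*and the following property. For every $f$ of degree at most $k$ with $\mathbb Ef^2\le1$, some function $h$ of the answers satisfies $\mathbb E(h-\mathbb E[f\mid\theta])^2\le\varepsilon^2$ under every legal oracle.*

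By Jensen's inequality, $h$ estimates any target $x(\theta)$ with root mean squared error at most $\varepsilon$ above that of $f$. Under these assumptions, a sufficiently strong *nonadaptive* SQ lower bound already forces a low-degree lower bound. This remains true when a second batch makes the problem easy.

## 4 CONSTRUCTIVE RECOVERY ALGORITHM

**Algorithm 4.1 (LevelPath).** At step $0$, set $z_k=Y_{kkk}$. At step $t=1,\dots,T$, let $L$ be the set assigned to level $t-1$. For every unassigned $k$, set

$$z_k=\binom{|L|}{2}^{-1/2}\sum_{\{i,j\}\subseteq L}Y_{ijk}\,\hat v_i\hat v_j.$$

At each step, if $|z_k|>h_t$, assign $k$ to level $t$ with sign $\hat v_k=\mathrm{sign}(z_k)$. The thresholds are as follows.

- In model (5), $h_0=B^3/2$ and $h_t=\frac12\binom{|L|}2^{1/2}a_{t-1}^2a_t$.
- In model (6), $h_t=3\sqrt{\log N}$.

*Proof of the recovery claims in Theorems 3.4 and 3.5.* By Chebyshev's inequality, all level sizes are within a factor two of their means with probability $1-O(1/\log N)$.

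Form the statistics using the true level sets and signs. Their noise terms are at most $N(T+1)$ standard Gaussians. With probability $1-o(1)$, all have magnitude below $3\sqrt{\log N}$. Assume both events, and suppose the earlier steps were correct. We use $\binom{|L|}2^{1/2}\ge|L|/2$.

In model (5), the mean of $z_k$ is $2h_tv_k$ if $k$ has level $t$. For every other unassigned $k$, its magnitude is at most $2h_t/B$. For $t\ge1$,

$$2h_t\ge\tfrac14B^{3t-2}\cdot B^{4-2t}\cdot B^{1-t}=B^3/4.$$

Thus step $t$ is correct for large $N$.

In model (6), the mean is zero unless $\ell_k=t$. In that case it has sign $v_k$. Its magnitude is $6\sqrt{\log N}$ at step $0$, and at least $\lambda N/(4(T+1))\ge6\sqrt{\log N}$ afterwards. Step $t$ is again correct.

Each entry of $Y$ is read at most once, which gives the running time. □

## 5 RELATED WORK AND SCOPE

**Rounds and the direct predecessor.** Anonymous (2027) identifies the cost of finitely many SQ batches with a carrier closure, and uses a staircase to separate round budgets. That closure and staircase suggested (2) and (6). None of our proofs depends on its theorems. Brennan et al. (2021) relate SQ dimension to samplewise degree for testing. Corollary 3.6 shows that the implication from low-degree hardness to SQ hardness fails for estimation.

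**Low-degree estimation.** Schramm & Wein (2022) introduced the framework and a cumulant bound. Sohn & Wein (2025) obtain sharp thresholds through orthogonal expansions in the underlying independent variables. Our use of Bessel's inequality is in that spirit. Montanari & Wein (2025) prove that constant-degree polynomials and approximate message passing are equivalent for rank-one matrix estimation with a fixed prior. Our examples use a growing number of iterations.

**Earlier failures of the low-degree method.** Elimination and lattice reduction beat low-degree bounds in nearly noiseless problems (Zadik et al., 2022). Yu & Zadik (2026) study the instability behind such exceptions, and stress that the power of polynomials for estimation needs clarification. Holmgren & Wein (2021) and Buhai et al. (2025) give testing counterexamples, including constructions from error-correcting codes. Jia & Vijayaraghavan (2026) give one from robust subspace recovery.

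The closest results concern broadcasting on trees, where belief propagation beats low-degree polynomials (Koehler & Mossel, 2022; Huang & Mossel, 2024). There the hierarchy is a fixed, known tree. Our models are exchangeable, and the hierarchy in (5) comes only from the magnitudes of an IID vector.

**Erasures and seeds.** Comparing noise with erasure is the basis of information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). Those results concern unrestricted estimators. Theorem 3.1 preserves degree, which makes it useful when recovery is statistically possible. Kunisky (2025) proves channel universality for low-coordinate-degree testing.

The lower bound in (8) uses a second-moment calculation for spread measures, as in Mossel et al. (2022). The count in Appendix C is the usual first-moment count for small dense subhypergraphs. Propagating a solution outward from an easy seed is the idea behind spatial coupling (Kudekar et al., 2011; Krzakala et al., 2012).

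**What is not proved.** Our priors depend on $N$, as sparse priors usually do. Detection against pure noise is easy in both models, so they say nothing about the low-degree conjecture for that task. The lower bounds concern mean squared error, and do not cover a polynomial followed by a threshold. We give no new algorithm for single-scale priors, where existing low-degree predictions may well be correct.

## 6 CONCLUSION

In Gaussian parity models, a polynomial succeeds essentially when a random subset of the observations contains a short derivation of the target. An iterative algorithm can follow a derivation of exponential size, provided each step is easy. This difference already separates power iteration from low-degree polynomials in rank-one tensor PCA. A low-degree estimation bound alone therefore does not exclude iterative algorithms. One must also check that no small recoverable part of the signal can start a learning path.

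# Appendix

## A PROOF STRATEGY AND NOTATION

Appendix B proves the general comparison. Once the levels are revealed, (5) and (6) are Gaussian parity models. It then suffices to exclude short derivations from a random hypergraph. Appendix C does this by finding a dense part of any short derivation. Appendix D explores a derivation outward from its target. Appendix E is independent of the others.

Logarithms without a base are natural. For a vector $c$ indexed by $E$, write $c^\alpha=\prod_{e\in\alpha}c_e$.

## B ERASURE DOMINATION AND DERIVATIONS

### B.1 Proof of Theorem 3.1

Coordinates with $\kappa_e=0$ are independent noise and can be averaged out. Assume all $\kappa_e>0$. Let $f$ have degree at most $D$, abbreviate $P_e=P_{e,X_e}$, and put $s_e=\mathbf 1\{e\in S\}$. Define

$$g_S(X)=\int f\ d\bigotimes_{e\in E}\Big(Q_e+\frac{s_e}{p_e}(P_e-Q_e)\Big).\tag{10}$$

Every factor has a density with respect to $P_e$ whose $L_2(P_e)$ norm is bounded uniformly in $X$. Hence this integral, and each term in the expansions below, is square-integrable in $X$.

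**Degree.** Expanding the product gives

$$g_S(X)=\sum_{\alpha\subseteq S}\frac1{p^\alpha}\int f\ d\Big(\bigotimes_{e\in\alpha}(P_e-Q_e)\otimes\bigotimes_{e\notin\alpha}Q_e\Big).$$

The term indexed by $\alpha$ depends only on $(X_e)_{e\in\alpha}$. If $|\alpha|>D$, every summand of $f$ ignores some $e\in\alpha$. Since $P_e-Q_e$ has total mass zero, that term vanishes. Thus $g_S$ has degree at most $D$ in $(X_e)_{e\in S}$.

**Mean.** Since $\mathbb E s_e=p_e$, we have $\mathbb E_Sg_S(X)=\mathbb E[f\mid X]$.

**Second moment.** Put $b_e=s_e/p_e-1$ and $W_e=1-(dQ_e/dP_e)(Y_e)$. The factor in (10) equals $P_e+b_e(P_e-Q_e)$, so

$$g_S(X)=\sum_{\gamma\subseteq E}b^\gamma\,\mathbb E[fW^\gamma\mid X].$$

The $b_e$ are independent and centered, with variance $(1-p_e)/p_e=1/\kappa_e$. Given $X$, the $W_e$ are independent and centered, with variance at most $\kappa_e$. The products $W^\gamma$ are therefore orthogonal, and Bessel's inequality gives

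$$\mathbb E_Sg_S(X)^2=\sum_\gamma\frac{\mathbb E[fW^\gamma\mid X]^2}{\kappa^\gamma}\le\mathbb E[f^2\mid X].$$

Combining the three facts,

$$|\mathbb E[xf]|=|\mathbb E_S\mathbb E[xg_S]|\le\|x\|_2\,\mathbb E_S\big[\mathrm{Corr}_{D,S}\|g_S\|_2\big]\le\|x\|_2\|f\|_2\big(\mathbb E_S\mathrm{Corr}_{D,S}^2\big)^{1/2}.$$

For Gaussian noise, take $Q_e=\mathcal N(0,1)$ and use $\chi^2(\mathcal N(0,1)\|\mathcal N(\xi,1))=e^{\xi^2}-1$. □

### B.2 Proof of Theorem 3.2

**Upper bound.** A function of $(X_e)_{e\in\alpha}$ is a linear combination of the products $\prod_{e\in\gamma}\chi_{U_e}$ with $\gamma\subseteq\alpha$. Such a product is orthogonal to $\chi_U$ unless $\gamma$ is a derivation. Hence $\mathrm{Corr}_{D,S}=0$ unless $S$ contains a derivation of size at most $D$. Apply (7), the bound $1-e^{-\lambda_e^2}\le\min\{1,\lambda_e^2\}$, and monotonicity of $\pi_D$.

**Lower bound.** Discard entries with $\lambda_e=0$. Sample $S$ with $p_e=\min\{1,\eta\lambda_e^2/D\}$. Let $\mathcal G$ be the event that $S$ contains a derivation of size at most $D$, and put $\pi=\mathbb P(\mathcal G)$. On $\mathcal G$, choose one such derivation $\alpha(S)$. Define

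$$f(Y)=\mathbb E_S\Big[\mathbf 1_{\mathcal G}\prod_{e\in\alpha(S)}\frac{Y_e}{\lambda_e}\Big].$$

Let $w_\gamma=\mathbb P(\mathcal G,\ \gamma\subseteq\alpha(S))$. Then $w_\varnothing=\pi$ and $w_\gamma\le p^\gamma$. Because $\alpha(S)$ is a derivation,

$$f=\chi_U\sum_\gamma w_\gamma\prod_{e\in\gamma}\frac{\chi_{U_e}Z_e}{\lambda_e}.$$

It follows that $\mathbb E[\chi_Uf]=\pi$ and

$$\mathbb Ef^2=\sum_\gamma\frac{w_\gamma^2}{(\lambda^\gamma)^2}\le\pi^2+\sum_{\gamma\ne\varnothing}w_\gamma(\eta/D)^{|\gamma|}\le\pi^2+\pi\big((1+\eta/D)^D-1\big).$$

Since $(1+\eta/D)^D\le e^\eta$, this proves (8). □

### B.3 Proof of Corollary 3.3

Contract $Y_U$ with the known vectors $v^j/\sqrt n$ for $j\in U\setminus\{i\}$. The result is $\sqrt\Lambda\,v^i$ plus standard Gaussian noise. Rounding is exact with probability $1-o(1)$, and induction on height proves the first claim.

Regard entries as hyperedges on the coordinates. Suppose $D<s(i)$. The connected component of the target in a derivation is itself a derivation, so we need only consider connected ones.

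If the incidence graph has a cycle, the number of non-target vertices is less than $\sum_e(|U_e|-1)$. The expected number of such configurations of size at most $D$ in $S$ is $O(\Lambda^D/n)=o(1)$.

Otherwise, root the incidence tree at the target. By parity, every vertex has at least one child hyperedge. Keeping one at each vertex yields an $i$-tree, so the derivation has size at least $s(i)$. Thus $\pi_D(\lambda^2)\to0$.

Now suppose $D\ge s(i)$, and take $\eta=\Lambda^{-1/2}$ in (8). Build a smallest $i$-tree inside $S$ greedily, using fresh vertices at every step. Each of the boundedly many steps fails with probability at most $\exp(-\Omega(\sqrt\Lambda/D))$. The result is a derivation. Hence $\pi_D(\eta\lambda^2/D)\to1$, and the lower bound in (8) tends to one. □

## C THE STAIRCASE LOWER BOUND

Condition on the levels. Let $U=\{1\}$ or $U=\{1,2,3\}$, and let $t$ be the highest level in $U$. Put $\vartheta=3/2+\beta$.

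**Lemma C.1 (Short derivations have a dense part).** *Suppose $t>1+\beta^{-1}\log D$. Every derivation of $\chi_U$ of size at most $D$ contains a set of $m\ge1$ triples that covers at most $\vartheta m$ vertices outside $U$.*

*Proof.* Let $m_j$ count the triples of type $j$ in the derivation, and put $M_j=\sum_{j'\ge j}m_{j'}$. A level-$t$ vertex of $U$ must lie in one of these triples, so $M_t\ge1$.

Suppose $m_j>\beta M_j$ for every $1\le j<t$. Then $M_j>M_{j+1}/(1-\beta)$ for all these $j$. This gives $M_1\ge e^{\beta(t-1)}>D$, a contradiction.

Choose $1\le j<t$ with $m_j\le\beta M_j$, and keep the $m=M_j$ triples of type at least $j$. They include every entry of the derivation that touches a vertex of level at least $j$. Each such vertex outside $U$ is therefore covered an even number of times. Of the $3m$ incidences, exactly $2m_j$ occur at level $j-1$. The number of covered vertices outside $U$ is at most

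$$\frac{3m-2m_j}2+2m_j\le\vartheta m.\qquad\square$$

*Proof of (9).* Fix $1\le m\le D$. To specify a set as in the lemma, choose $\lfloor\vartheta m\rfloor\le N$ vertices. Then choose $m$ triples among these vertices and $U$, which together number at most $5m$. The number of choices is at most

$$\Big(\frac{eN}{\vartheta m}\Big)^{\vartheta m}\Big(\frac{e(5m)^3}{6m}\Big)^m\le\big(155\,N^\vartheta m^{2-\vartheta}\big)^m,$$

where we used $(e/\vartheta)^\vartheta\le e$. Each choice lies in $S$ with probability at most $\lambda^{2m}$.

Put $z=155\lambda^2N^\vartheta D^{2-\vartheta}$. Whenever $t>1+\beta^{-1}\log D$, Theorem 3.2 bounds the conditional squared correlation by

$$\min\Big\{1,\sum_{m\ge1}z^m\Big\}\le2z.$$

At most $2+\beta^{-1}\log D$ values of $t$ remain. For the target $v_1$, the level $t$ is uniform on $\{0,\dots,T\}$. For the target $X_{123}$, it is uniform on $\{1,\dots,T\}$ after weighting by $X_{123}^2$. Inequality (3) now gives (9). □

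## D THE RANK-ONE LOWER BOUND

### D.1 Reduction to the last level

Level $t$ contributes $B^{t+3}/N$ to $\mathbb Ex_1^2$. Level $T$ thus contributes a fraction at least $1-1/B$. Conditionally on coordinate $1$ having level $T$, Chebyshev's inequality shows that every level $t$ has at most $2B^{3t+1}$ members with probability $1-O(1/B)$. Fix magnitudes with these properties, and discard the zero coordinates.

What remains is a Gaussian parity model with target $v_1$. Entries are multisets $\{u,j,k\}$, and each belongs to $S$ with probability at most $x_u^2x_j^2x_k^2$. In a derivation, vertex $1$ occurs an odd number of times and every other vertex an even number of times.

Set $H=\lfloor T/2\rfloor$ and $d_*=\lfloor H/26\rfloor$, and take $N$ large.

**Proposition D.1.** *With probability at least $1-2B^{-2}$, every derivation in $S$ has at least $2^{d_*-2}$ entries.*

Since $d_*=\Theta(\log N/\log\log N)$, this proposition, Theorem 3.2, and (3) prove the lower bound in Theorem 3.4.

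Define the *deficit* $\delta(j)$ as $T$ minus the level of $j$, and put $w_j=x_j^2/B^{T+4}$. We will use three estimates:

$$x_u^2x_j^2x_k^2=B^{10+2\delta(u)}w_jw_k,\qquad\sum_{j:\,\delta(j)\ge\delta}w_j\le B^{-\delta},\qquad w_j\le B^{-4H}\ \text{ if }\delta(j)<H.\tag{11}$$

The first and third follow from $x_j^2=B^{2-2T+2\delta(j)}$ and $T\ge2H$. The second holds because levels $0,\dots,t$ have total energy at most $4B^{t+3}\le B^{t+4}$.

### D.2 Exploring a derivation

Given a derivation $\alpha$, we label a complete binary tree in breadth-first order. Each node is *live* or *dead*. Live nodes carry distinct vertices of deficit less than $H$. The root is live and carries vertex $1$.

Consider a live node carrying $u$ when its turn comes. Call it *blocked* if $u$ has already occurred as a repeat, in the sense defined below.

If the node is not blocked, then $u$ has occurred exactly once in the entries selected so far, or not at all in the case of the root. By parity, some unselected entry of $\alpha$ contains $u$. Select the first such entry in a fixed order, and call the node *expanded*. Remove one copy of $u$ from the entry, and fill the two children in order with the remaining vertices. A filled child is:

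- a *repeat*, and dead, if its vertex is already carried by a live node;
- *low*, and dead, if its vertex has deficit at least $H$;
- live otherwise.

Children of blocked or dead nodes are unfilled and dead.

Two facts follow from the construction. The selected entries are distinct. There are at least as many repeats as blocked nodes, because different blocked nodes carry different vertices.

Give each live node the value $\Delta=\delta(u)$ of its vertex, and each dead node the value $\Delta=H$. Let $A_d$ be the sum of the values at depth $d$. Thus $A_0=0$.

**Lemma D.2 (Deficits grow slowly).** *With probability at least $1-2B^{-2}$, the exploration of every derivation in $S$ satisfies*

$$A_d\le\sum_{i<d}A_i+13\cdot2^d\qquad\text{for all }1\le d\le d_*.\tag{12}$$

*Proof.* Stop the exploration once depth $d$ is labeled. Its *pattern* records, for each non-root node, whether it is a repeat, low, unfilled, or live with a given value. Since $H+3\le B$, there are at most $B^{2\cdot2^d}$ patterns.

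Fix a pattern that can occur. We bound the expected number of ways to fill it with vertices so that the selected entries are distinct and lie in $S$. By independence and (11), each expanded node contributes a factor $B^{10+2\Delta}$. Each filled child with vertex $j$ contributes $w_j$.

Sum over the vertices of the filled children. A live or low child contributes at most $B^{-\Delta}$. A repeat has at most $2^{d+1}\le B^H$ possible vertices, whatever the earlier choices were. It therefore contributes at most $B^{-3H}=B^{-\Delta}B^{-2H}$.

For a node $y$ with children $y_1,y_2$, put $G(y)=2\Delta(y)-\Delta(y_1)-\Delta(y_2)$. The base-$B$ logarithm of the expected count is at most

$$10\cdot2^d+\sum_{y\text{ expanded}}G(y)-2H\cdot\#\{\text{repeats}\}.$$

Dead nodes have $G=0$, and blocked nodes have $G\ge-2H$. Since repeats are at least as numerous as blocked nodes, the last display is at most

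$$10\cdot2^d+\sum_{\mathrm{depth}(y)<d}G(y)=10\cdot2^d+\sum_{i<d}A_i-A_d.$$

If the pattern violates (12) at depth $d$, this is less than $-3\cdot2^d$. A union bound over patterns gives probability at most $B^{-2^d}$. Summing over $d\ge1$ completes the proof. □

*Proof of Proposition D.1.* Put $\Sigma_d=\sum_{i\le d}A_i$. By (12), $\Sigma_d\le2\Sigma_{d-1}+13\cdot2^d$. Induction gives $A_d\le\Sigma_d\le13d\,2^d$.

At depth $d_*$, the number of dead nodes is at most $A_{d_*}/H\le2^{d_*-1}$. Hence at least $2^{d_*-1}$ nodes there are live. Each selected entry fills only two nodes, so $|\alpha|\ge2^{d_*-2}$. □

## E SIMULATION BY ONE BATCH

We prove Theorem 3.7. Unmarked norms and inner products are taken under powers of $Q$.

**The conditional mean is a bounded form.** Choose $\theta_0$ such that $\mathbb E[f^2\mid\theta_0]\le1$ and the summands of $f$ are square-integrable under $P_{\theta_0}^{\otimes M}$. The Hoeffding decomposition under this law is $f=\sum_{|\alpha|\le k}f_\alpha$, with $\sum_\alpha\mathbb E_{\theta_0}f_\alpha^2\le1$.

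Every $P_\theta$ is equivalent to $Q$, so this identity holds almost surely for every $\theta$. Since $L_{\theta_0}\ge1/K$, we have $\|f_\alpha\|^2\le K^k\,\mathbb E_{\theta_0}f_\alpha^2$.

Regard each $f_\alpha$ as a function of $k$ arguments that ignores the extra ones, and let $F$ be their sum. There are at most $(M+1)^k$ terms, so

$$\mathbb E[f\mid\theta]=\langle F,L_\theta^{\otimes k}\rangle,\qquad\|F\|\le\Gamma:=\big((M+1)K\big)^{k/2}.$$

**The queries.** The operator $\mathbb E_\theta[L_\theta\otimes L_\theta]$ has trace at most $K$. Fix $\zeta\in(0,1)$, and let $\Pi$ project onto its eigenvectors with eigenvalue above $\zeta$. There are $q\le K/\zeta$ of them.

Query an orthonormal basis of this space at tolerance $\tau=\zeta/\sqrt K$. Any legal answers give a function $\hat L$ with $\|\hat L-\Pi L_\theta\|\le\sqrt\zeta$. Output $h=\langle F,\hat L^{\otimes k}\rangle$.

**The error.** Put $\rho_\theta=L_\theta-\Pi L_\theta$. Let $F_j$ denote $F$ viewed as an operator acting on its $j$th argument. Its Hilbert–Schmidt norm is $\|F\|$. Since $\mathbb E[\rho_\theta\otimes\rho_\theta]\preceq\zeta I$, we have $\mathbb E\|F_j\rho_\theta\|^2\le\zeta\Gamma^2$. Replacing one tensor factor at a time gives

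$$\Big(\mathbb E\big\langle F,L_\theta^{\otimes k}-(\Pi L_\theta)^{\otimes k}\big\rangle^2\Big)^{1/2}\le kK^{(k-1)/2}\,\Gamma\sqrt\zeta.$$

Likewise, since $\|\hat L\|\le2\sqrt K$,

$$\big|\big\langle F,(\Pi L_\theta)^{\otimes k}-\hat L^{\otimes k}\big\rangle\big|\le k(2\sqrt K)^{k-1}\,\Gamma\sqrt\zeta.$$

Take $\sqrt\zeta=\varepsilon/\big(2k(2\sqrt K)^k\Gamma\big)$. The two errors sum to at most $\varepsilon$, and

$$q/\tau^2\le K^2/\zeta^3=(2MK/\varepsilon)^{O(k)}.\qquad\square$$
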